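# Adaptive Crowdsourcing Via Turnover: Optimal Rates for a Gaussian Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Predict-each-worker learns how to weight crowdworkers by engaging the same ones repeatedly. We show that replacing crowdworkers can make learning polynomially faster. We study the Gaussian factor model of Kagrecha et al. (2024), in which loadings on factor $i$ have variance $i^{-q}$ for a known $q>1$. The center collects at most $K$ estimates per round on a schedule fixed in advance, each crowdworker stays for at most $L$ rounds, and there are at least $12K$ factors. Up to constants that depend only on $q$, we determine the least mean-squared error that can be sustained from any round $t\ge L$ onward. To come within a constant factor of the clairvoyant error, a fixed panel needs $\Omega(K^{q+1})$ rounds. For $q<2$, turnover achieves this in $O(K)$ rounds, and even observing all past outcomes would not improve that order. The required number of rounds has a phase transition at $q=2$. The required tenure has another at $q=3$, caused by errors that accumulate as cohorts train their successors.

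## 1 Introduction

Surveys, forecasting panels, and annotation projects all consult a few people to learn what a large population would say. Averaging the answers of $K$ people gives a mean-squared error of order $1/K$. When their errors have common causes, suitable weights can cancel much of this error.

Kagrecha et al. (2024) proposed *predict-each-worker*, which learns such weights without observing outcomes. They proved that, for Gaussian data and a fixed panel, it converges to a *clairvoyant* policy that knows the error covariances. They evaluated it on a factor model whose loading variances decay with exponent $q=1.7$. Their theorem does not say how many engagements are needed.

In that model, a fixed panel needs many, whichever algorithm is used. The clairvoyant error has order $K^{-q}$, and reaching this order takes $\Omega(K^{q+1})$ rounds. The reason is that a tendency shared by the whole panel moves every estimate equally, just as a change in the outcome does.

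Comparison with other crowdworkers exposes such a tendency. We therefore keep the budget of $K$ estimates per round but let the center schedule who supplies them. This creates a tradeoff. Crowdworkers who stay long can be understood well, while frequent replacement reveals more of the population.

We resolve the tradeoff with an approach called *calibrate-and-hand-over*. A long-serving cohort is calibrated against visitors who stay for $4,8,16,\dots$ rounds. Before leaving, the cohort passes what has been learned to its successor. The only fitting procedure involved is least squares.

We prove that this approach is optimal up to constants. Suppose that $q>1$ is known, that there are at least $12K$ factors, and that the schedule is fixed in advance. If each crowdworker stays for at most $L$ rounds, the least error sustainable from round $t\ge L$ onward has order

$$
\frac1K\left[m^{1-q}+\frac1t\Big(\sum_{i\le m}i^{-q/2}\Big)^{2}+\frac{m^{(1-q)/2}}{L}\Big(\sum_{i\le m}i^{-q/3}\Big)^{3/2}\right],\qquad m=\min\{K,L\}.
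$$

The lower bound covers every such schedule and every aggregation rule, including neural networks. At $q=1.7$, turnover reduces the number of rounds needed for clairvoyant-order error from $\Omega(K^{2.7})$ to $\Theta(K)$.

## 2 Problem Formulation

We use the data-generating process from Section 4.1 of Kagrecha et al. (2024). If crowdworker $k$ is engaged in round $s$, the center observes

$$
Y_{s,k}=Z_s+C_k^\top X_s .
$$

The outcomes $Z_s\sim\mathcal N(0,1)$, factors $X_s\sim\mathcal N(0,I_N)$, and loadings $C_k\sim\mathcal N(0,D)$ are independent and unobserved. Here $D=\operatorname{diag}(1,2^{-q},\dots,N^{-q})$. The outcome $Z_s$ is the consensus of the infinite population.

**Throughout, $q>1$ and $N\ge 12K$.** The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $q$. The letter $C$ without a subscript denotes such a constant, which may change between occurrences.

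**Definition 2.1 (schedule).** A *schedule* is a deterministic choice of at most $K$ crowdworkers for each round. It has *workload* $L$ if no crowdworker is engaged more than $L$ times. It has *tenure* $L$ if each crowdworker's engagements lie within $L$ consecutive rounds.

Tenure $L$ implies workload $L$. The schedule studied by Kagrecha et al. (2024) is the *fixed panel*, which engages the same $K$ crowdworkers forever.

A *policy* maps the estimates collected through round $t$ to a group estimate $\hat Z_t$. We write $\mathrm{MSE}_t=\mathbb E[(Z_t-\hat Z_t)^2]$. Our object of study is

$$
R(K,L,t)=\inf\ \sup_{s\ge t}\mathrm{MSE}_s ,
$$

where the infimum is over policies and schedules with tenure $L$. With $m=\min\{K,L\}$ and $S_p=\sum_{i\le m}i^{-q/p}$, let

$$
\mathcal E_{\rm worker}=\frac{m^{1-q}}K,\qquad
\mathcal E_{\rm pop}(t)=\frac{S_2^2}{Kt},\qquad
\mathcal E_{\rm drift}=\frac{m^{(1-q)/2}S_3^{3/2}}{KL}.
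$$

These are the respective costs of learning about the current crowdworkers, learning about the population, and carrying that knowledge through time.

## 3 Crowdsourcing Based on Turnover

We first describe the two operations that make up the approach. We then choose their parameters and state a guarantee. Last, we consider crowdworkers who can return after an absence.

### 3.1 The General Approach

A *cohort* is a group of $K_0$ crowdworkers who are engaged together. Fix orthonormal vectors $o_1,\dots,o_M\in\mathbb R^{K_0}$ orthogonal to $\mathbf 1$, where $M$ is a power of two. From the cohort's vector of estimates $Y_s$, form the mean $\bar Y_s$ and the *contrasts* $W_{s,i}=o_i^\top Y_s$. The cohort's group estimate is $\bar Y_s+\beta^\top W_s$, for coefficients $\beta\in\mathbb R^M$ that must be learned.

For a response $y$ observed on a set $T$ of rounds, let $\mathrm{LS}_r^T(y)\in\mathbb R^M$ be the least-squares coefficients of $y$ on the first $r$ contrasts, padded with zeros. We read the subscript $r/2$ as $0$ when $r=1$, and set $\mathrm{LS}^T_0=0$.

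#### Calibration

Calibration takes $n$ rounds, where $n$ is a multiple of $4M$. For each *level* $r\in\{1,2,4,\dots,M\}$, divide these rounds into blocks of $4r$ consecutive rounds. For each block $T$, engage $K_r$ new *visitors*, and let $\bar Y^T$ be their mean estimate. All levels run concurrently. Set

$$
\beta^{\rm cal}=\sum_{\text{levels }r}\frac{4r}{n}\sum_{T\text{ at level }r}\big(\mathrm{LS}^T_r-\mathrm{LS}^T_{r/2}\big)(\bar Y^T-\bar Y).\tag{1}
$$

This is a multilevel estimator in the sense of Heinrich and Sindambiwe (1999) and Giles (2008). Many brief visits correct the cohort on the few strong factors. Fewer, longer visits correct it on the many weak ones.

#### Handover

Handover takes a further set $T'$ of $n$ rounds, during which the preceding cohort supplies group estimates $\hat Z^{\rm old}$. Given gains $0\le\gamma_1\le\dots\le\gamma_{M+1}=1$, set

$$
\beta=\beta^{\rm cal}+\sum_{l=1}^M(\gamma_{l+1}-\gamma_l)\,\mathrm{LS}_l^{T'}\big(\hat Z^{\rm old}-\bar Y-(\beta^{\rm cal})^\top W\big).\tag{2}
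$$

Along its $i$th orthogonalized contrast, the new cohort places weight $\gamma_i$ on its own calibration and weight $1-\gamma_i$ on its predecessor.

### 3.2 A Concrete Algorithm

If $m<400$, the algorithm averages $K$ new crowdworkers in each round. Otherwise, it first replaces $L$ by $\min\{L,\lceil K^q\rceil\}$, which leaves $m$ unchanged. It takes $K_0=\lfloor K/4\rfloor$. It takes $M$ to be the largest power of two at most $m/100$, and $n$ to be the largest multiple of $4M$ at most $L/4$. For $1\le i\le M$, define

$$
\kappa_i=\frac K{16}\left(\frac{i^{1-q/2}}{S_2}+\frac{i^{1-q/3}}{S_3}\right),\qquad
\rho_i=\frac{i^{1-q}}{n\kappa_i},\qquad
\sigma^2=\frac{M^{1-q}}{nK},\qquad
g_i=\min\Big\{1,\frac{\sigma}{\sqrt{\rho_i}}\Big\}.
$$

Here $\rho_i$ measures the noise of calibration in direction $i$, and $\sigma^2$ measures the noise that a handover adds in each direction. The gain $g_i$ balances the two.

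**Algorithm 1 (calibrate-and-hand-over).** For $j=1,2,\dots$, engage a new cohort for the $4n$ rounds that follow round $2n(j-1)$.

1. In the first $n$ rounds, calibrate it by (1), with $K_r=\lceil\kappa_r\rceil$.
2. In the next $n$ rounds, apply (2) with gains $\gamma_{j,i}=\max\{1/j,g_i\}$. For $j=1$, this gives $\beta=\beta^{\rm cal}$.
3. In the last $2n$ rounds, output $\hat Z_s=\bar Y_s+\beta^\top W_s$.

Through round $2n$, output the first cohort's mean.

**Theorem 3.1.** *For all $K,L\ge1$, Algorithm 1 uses a schedule with tenure $L$, and for every $t\ge L$,*

$$
\mathrm{MSE}_t\lesssim \mathcal E_{\rm worker}+\mathcal E_{\rm pop}(t)+\mathcal E_{\rm drift}.
$$

The proof is in Appendix A. Outcomes cancel from every regression and from $\hat Z_t-Z_t$. The guarantee therefore also holds for arbitrary outcomes, including ones that depend on the factors.

### 3.3 Extension to Crowdworkers Who Can Be Recalled

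Bounded tenure forces knowledge to travel along a chain of cohorts. If only workload is bounded, cohorts can be arranged in a tree, where averaging prevents handover errors from accumulating.

**Theorem 3.2.** *For all $K,L\ge1$ and $t\ge L$, there are a schedule with workload $L$ and a policy, both depending on $t$, for which $\mathrm{MSE}_t\lesssim\mathcal E_{\rm worker}+\mathcal E_{\rm pop}(t)$.*

The proof is in Appendix B.

## 4 A Study of Optimality

We now show that these guarantees cannot be improved, and compare them with three benchmarks.

### 4.1 Lower Bounds

**Theorem 4.1.** *Let $t\ge L$. Every policy and every schedule with workload $L$ satisfy the following.*

*(a) $\mathrm{MSE}_t\gtrsim\mathcal E_{\rm worker}$, even if the policy also observes $Z_1,\dots,Z_{t-1}$.*

*(b) $\mathrm{MSE}_t\gtrsim\mathcal E_{\rm pop}(t)$.*

*(c) If the schedule has tenure $L$, then $\frac1t\sum_{s=t+1}^{2t}\mathrm{MSE}_s\gtrsim\mathcal E_{\rm drift}$.*

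The proof is in Appendix C. For intuition, add $v^\top X_s$ to each outcome and subtract $v$ from each loading. No estimate changes, so only the prior can reveal the shift. With bounded tenure, $v$ can also vary slowly over time, because no crowdworker stays long enough to see much of the variation. Weak factors conceal the small discrepancy that remains.

### 4.2 Benchmarks

The clairvoyant policy knows the loadings of $K$ engaged crowdworkers and outputs the conditional mean of $Z_t$. The second benchmark is the fixed panel. The third supplements a panel with outsiders who are each engaged once, as Kagrecha et al. (2024, Appendix D.5) suggest for tuning.

**Theorem 4.2.**

*(a) The clairvoyant policy has $\mathrm{MSE}_t\asymp K^{-q}$.*

*(b) With a fixed panel, every policy has $\mathrm{MSE}_t\gtrsim K^{-1}\min\{1,(K/t)^{1-1/q}\}$.*

*(c) If at most $K$ crowdworkers are engaged more than once, every policy has $\mathrm{MSE}_t\gtrsim K^{-1}t^{-(1-1/q)}$.*

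The proof is in Appendix D. Error $O(K^{-q})$ thus requires $\Omega(K^{q+1})$ rounds in case (b) and $\Omega(K^q)$ rounds in case (c).

### 4.3 Performance Comparisons

Theorems 3.1, 3.2, and 4.1 together give our main result.

**Corollary 4.3.** *For $q>1$, $N\ge12K$, and $t\ge L$,*

$$
R(K,L,t)\asymp\mathcal E_{\rm worker}+\mathcal E_{\rm pop}(t)+\mathcal E_{\rm drift}.
$$

*Over policies and schedules with workload $L$, the infimum of $\mathrm{MSE}_t$ has order $\mathcal E_{\rm worker}+\mathcal E_{\rm pop}(t)$.*

Evaluating $S_2$ and $S_3$ gives the orders of $t$ and $L$ that are necessary and sufficient for $R(K,L,t)=O(K^{-q})$ as $K$ grows.

| Exponent | Rounds $t$ | Tenure $L$ |
|---|---|---|
| $1<q<2$ | $K$ | $K$ |
| $q=2$ | $K\log^2K$ | $K$ |
| $2<q<3$ | $K^{q-1}$ | $K$ |
| $q=3$ | $K^2$ | $K\log^{3/2}K$ |
| $q>3$ | $K^{q-1}$ | $K^{(q-1)/2}$ |

For $q<2$, we have $R(K,L,t)\asymp\mathcal E_{\rm worker}$ for all $t\ge L$. By Theorem 4.1(a), observing every past outcome is then worth at most a constant factor.

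For $q>3$, tenure of order $K$ cannot sustain clairvoyant-order error, however long the system has run. Workload of order $K$ does attain it at a designated round $t\gtrsim K^{q-1}$. So the timing of a crowdworker's engagements matters, as well as their number.

## 5 Literature Review

We begin with work on estimating a population consensus, and then turn to settings that supplied ideas for the construction and proofs.

**Our problem setting.** The model, the clairvoyant benchmark, and the use of outsiders as noisy labels come from Kagrecha et al. (2024). They mention transient pools as a reason to use crowdworker metadata, but do not analyze turnover. Kagrecha et al. (2025) train an aggregator for one group to predict the feedback of a second group, and study the benefit empirically. Neither work gives finite-sample rates or optimizes the schedule. We know of no earlier bounds on the optimal error under turnover in this model.

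**Other problem settings.** Karger et al. (2011) design task assignments for binary labels from conditionally independent crowdworkers. Closer to our setting, Liu et al. (2013) study real-valued estimates with a scalar bias for each crowdworker. They relate the error and the value of control questions to the spectrum of the assignment graph. Jochmans and Weidner (2019) relate the accuracy of fixed effects to network connectivity. Here, each crowdworker instead has a high-dimensional bias that acts through unobserved factors. Different factors favor different lengths of stay, and the sums $S_2$ and $S_3$ arise from dividing the budget among them.

Overlapping cohorts are classical in survey sampling (Patterson, 1950), and Nijman et al. (1991) optimize the rotation period in an analysis-of-variance model.

The telescoping sum in (1) is borrowed from multilevel Monte Carlo (Heinrich and Sindambiwe, 1999; Giles, 2008), which Haji-Ali et al. (2020) combine with least squares. The squared logarithm at $q=2$ parallels the critical case of that theory. In those methods the approximation spaces are known and remain available. Ours are spanned by a cohort's contrasts and disappear when it leaves, which causes the drift term.

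Our control of these random spaces follows Halko et al. (2011). The slowly varying perturbation in Theorem 4.1(c) adapts the idea behind the theorem of Mermin and Wagner (1966); see Abbe et al. (2018) for a statistical use. Theorem 4.2(b) is a variant of Gaussian-process learning-curve bounds (Opper and Vivarelli, 1999) and is included only as a benchmark.

## 6 Concluding Remarks

In the Gaussian factor model, scheduling turnover gives a polynomial improvement that no aggregation rule can obtain from a fixed panel. We determined the extent of this improvement up to constants, for schedules fixed in advance.

Several questions remain. The lower bounds do not cover a center that screens crowdworkers based on their answers. The algorithm uses $q$, and its analysis uses Gaussian factors and loadings. Finally, the constants are not optimized and we report no experiments, so the results do not establish an advantage for panels of a few dozen people.

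## A Proof of Theorem 3.1

We use two published facts. First, let $G$ be a $j\times4j$ standard Gaussian matrix, with pseudoinverse $G^\dagger$. Then $\mathbb P(\|G\|>3\sqrt j+x)\le e^{-x^2/2}$ for $x\ge0$. Also, $\mathbb P(\|G^\dagger\|>2x/\sqrt j)\le x^{-(3j+1)}$ for $j\ge2$ and $x\ge1$ (Halko et al., 2011, Propositions 10.1, 10.3, and 10.4). Integrating, and using $\mathbb E[1/\chi_4^2]=1/2$ when $j=1$, gives

$$
(\mathbb E\|G\|^{2j})^{1/j}\lesssim j,\qquad(\mathbb E\|G^\dagger\|^{2j})^{1/j}\lesssim1/j.\tag{3}
$$

Second, let $\lambda_i$ denote the $i$th largest eigenvalue. Positive semidefinite matrices $H,S$ satisfy $\sum_{i\le r}\lambda_i(HSH)\le\sum_{i\le r}\lambda_i(H)^2\lambda_i(S)$ for all $r$ (Horn and Johnson, 1991, Theorem 3.3.14). For $w_1\ge\dots\ge w_M\ge0$, let $\Phi_w(S)=\sum_{i\le M}w_i\lambda_i(S)$. This is a nonnegative combination of Ky Fan norms. Hence it is monotone, convex, and subadditive, and

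$$
\Phi_w(HSH)\le\sum_{i\le M}w_i\lambda_i(H)^2\lambda_i(S).\tag{4}
$$

Now fix a cohort. Write $\bar Y_s=Z_s+\bar C^\top X_s$ and $W_{s,i}=B_i^\top X_s$. By orthogonal invariance, $\sqrt{K_0}\,\bar C,B_1,\dots,B_M$ are iid $\mathcal N(0,D)$. Coefficients $\beta$ produce the estimate $Z_s+e^\top X_s$, where $e=\bar C+\sum_i\beta_iB_i$ is the *error vector*. In a round after training, the mean-squared error is $\mathbb E\|e\|^2$.

For the analysis, append independent copies to obtain $B=(B_1,\dots,B_N)$. Let $u_1,\dots,u_N$ be its Gram–Schmidt basis. Let $P_r$ project onto the span of $u_1,\dots,u_r$, and let $P_r^\perp=I-P_r$. Define

$$
\mu_r=\|P_r^\perp DP_r^\perp\|,\qquad \Xi=\max_{0\le r<N}(r+1)^q\mu_r .
$$

The next three lemmas are proved in Sections A.1–A.3.

**Lemma A.1 (random subspaces).** *We have $\mathbb E\,\Xi\lesssim1$ and $\operatorname{tr}(P_r^\perp D)\lesssim\Xi\,(r+1)^{1-q}$. There is a constant $c_0$, depending only on $q$, such that $\mathbb E(\mu_M-c_0M^{-q})_+\lesssim M^{-q}2^{-M/4}$ whenever $4$ divides $M$.*

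**Lemma A.2 (least squares).** *Let $|T|\ge r+2$. There is a matrix $F_r^T$, determined by $B$ and $(X_s)_{s\in T}$, such that every response $y_s=v^\top X_s$ satisfies*

$$
\sum_i\mathrm{LS}_r^T(y)_i\,B_i=(P_r+F_r^T)v .
$$

*Condition on $B$ and use the basis $(u_i)$. Entry $(i,l)$ of $F_r^T$ vanishes unless $i\le r<l$, in which case it has mean zero and variance $1/(|T|-r-1)$. Entries in different positions are uncorrelated, even across different choices of $r$ and $T$.*

**Lemma A.3 (calibration).** *The error vector $f$ of $\beta^{\rm cal}$ satisfies $\mathbb E[f\mid B]=0$ and*

$$
\mathbb E[ff^\top\mid B]\preceq\frac1{K_0}P_M^\perp DP_M^\perp+C\,\Xi\sum_{i\le M}\rho_iu_iu_i^\top .
$$

*Proof of Theorem 3.1.*

**Step 1: parameters.** If $m<400$, averaging has error $\operatorname{tr}(D)/K\lesssim\mathcal E_{\rm worker}$. So assume $m\ge400$.

Hölder's inequality gives $S_3^{3/2}\lesssim m$. Thus $\mathcal E_{\rm drift}\lesssim\mathcal E_{\rm worker}$ at $L=\lceil K^q\rceil$, and it suffices to treat $L\le\lceil K^q\rceil$. Then

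$$
4\le M<K_0,\qquad M\asymp m,\qquad n\asymp L,\qquad 24M\le n\lesssim M^q .
$$

Comparing each level $r$ with the indices in $(r/2,r]$ gives $\sum_{\text{levels}}r^{1-q/p}\le2S_p$. Hence $\sum_{\text{levels}}\kappa_r\le K/4$. A round therefore uses at most $2K_0+K/4+M\le K$ crowdworkers, and nobody stays longer than $4n\le L$ rounds.

Put $\varepsilon=M^{1-q}/K=n\sigma^2$, $\bar\rho=\sum_{i\le M}\rho_i$, and $\alpha=\varepsilon+\sigma\sum_{i\le M}\sqrt{\rho_i}$. Since $\rho_i\le\frac{16}{nK}\min\{S_2i^{-q/2},S_3i^{-2q/3}\}$,

$$
\bar\rho\lesssim\frac{S_2^2}{nK},\qquad\alpha\lesssim\mathcal E_{\rm worker}+\mathcal E_{\rm drift}.\tag{5}
$$

Let $e_j$ be the final error vector of cohort $j$, with $e_0=0$. Let $\Sigma_j=\mathbb E[e_je_j^\top]$ and $R_j=\operatorname{tr}\Sigma_j$. A round $t\ge L$ is served by a cohort $J\ge t/(2n)-1\ge t/(4n)$. By (5), it remains to prove that

$$
R_J\lesssim\alpha+\bar\rho/J.\tag{6}
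$$

**Step 2: one handover.** For cohort $j$, set $\gamma_{j,i}=1$ when $i>M$. Let $\Gamma=\sum_i\gamma_{j,i}u_iu_i^\top$ and $H=I-\Gamma$. The gains are nondecreasing in $i$ because $\rho_i$ is decreasing. By (2) and Lemma A.2,

$$
e_j=He_{j-1}+\Gamma f+\eta,\qquad
\eta=\sum_{r=1}^M(\gamma_{j,r+1}-\gamma_{j,r})F_r^{T'}(e_{j-1}-f).
$$

The factors in rounds $T'$ are independent of $(B,f,e_{j-1})$. Entry $(i,l)$ of the matrix defining $\eta$ involves only indices $r<l$. By Minkowski's inequality, its conditional variance is at most $\gamma_{j,l}^2/n'$, where $n'=n-M-1\ge22M$ and $n'\asymp n$. Distinct entries are uncorrelated. So $\eta$ is conditionally centered, and

$$
\mathbb E[\eta\eta^\top\mid B,f,e_{j-1}]\preceq\frac{\|\Gamma(e_{j-1}-f)\|^2}{n'}P_M .
$$

Let $a_j=\mathbb E\|\Gamma e_{j-1}\|^2$ and $b_j=\mathbb E\|\Gamma f\|^2$. The vector $e_{j-1}$ is independent of $(B,f)$, and $\mathbb E[f\mid B]=0$. All cross terms therefore vanish, and

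$$
\Sigma_j\preceq\mathbb E[H\Sigma_{j-1}H]+\mathbb E[\Gamma ff^\top\Gamma]+\frac{a_j+b_j}{n'}I,\tag{7}
$$

$$
R_j\le\mathbb E\operatorname{tr}(H\Sigma_{j-1}H)+b_j+\frac M{n'}(a_j+b_j).\tag{8}
$$

Since $H^2\preceq I-\Gamma^2$ and $M/n'\le1/2$, inequality (8) implies

$$
a_j\le2(R_{j-1}-R_j)+3b_j.\tag{9}
$$

Also, $\gamma_{j,i}^2\rho_i\le\rho_i/j^2+\sigma^2$ and $M\sigma^2\le\varepsilon$. Lemmas A.1 and A.3 then give

$$
b_j\lesssim\varepsilon+\bar\rho/j^2.\tag{10}
$$

**Step 3: many handovers.** Let $\theta=c_0M^{-q}/K_0$, so that $M\theta\lesssim\varepsilon$. Because $n\lesssim M^q$, Lemma A.1 gives $\mathbb E(\mu_M/K_0-\theta)_+\lesssim\sigma^2$. By Lemma A.3,

$$
\mathbb E[\Gamma ff^\top\Gamma]\preceq\theta\,\mathbb E[P_M^\perp]+C\sigma^2I+\frac C{j^2}\Psi,
\qquad \Psi=\mathbb E\Big[\Xi\sum_{i\le M}\rho_iu_iu_i^\top\Big].
$$

The first term does not accumulate over cohorts, because $H^2+P_M^\perp\preceq I$. Precisely, induction on (7) shows that $\Sigma_j\preceq\theta I+\Sigma_j'$, where $\Sigma_0'=0$ and

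$$
\Sigma_j'=\mathbb E[H\Sigma_{j-1}'H]+\frac C{j^2}\Psi+\Big(C\sigma^2+\frac{a_j+b_j}{n'}\Big)I .
$$

Fix $J$. For $j\le J$ and $i\le M$, let $w_{j,i}=\prod_{j<l\le J}(1-\gamma_{l,i})^2$, which is nonincreasing in $i$. Let $\omega_j=\sum_iw_{j,i}$. The eigenvalues of $H$ are deterministic, so (4) and Jensen's inequality give

$$
\Phi_{w_j}(\Sigma_j')\le\Phi_{w_{j-1}}(\Sigma_{j-1}')+\frac C{j^2}\sum_iw_{j,i}\rho_i+\omega_j\Big(C\sigma^2+\frac{a_j+b_j}{n'}\Big).
$$

Since $H$ has rank at most $M$, the first term of (8) at $j=J$ is at most $M\theta+\Phi_{w_{J-1}}(\Sigma'_{J-1})$. Iterating, and using $\omega_J=M$,

$$
R_J\le M\theta+b_J+\sum_{j=1}^J\left[\frac C{j^2}\sum_iw_{j,i}\rho_i+\omega_j\Big(C\sigma^2+\frac{a_j+b_j}{n'}\Big)\right].\tag{11}
$$

The choice of gains ensures $w_{j,i}\le(j/J)^2$ and $w_{j,i}\le(1-g_i)^{J-j}$. Together with (10), these imply

$$
\sum_{j,i}\frac{w_{j,i}\rho_i}{j^2}\le\frac{\bar\rho}J,\qquad
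\sigma^2\sum_j\omega_j\le\sum_i\frac{\sigma^2}{g_i}\le\alpha,\qquad
\frac1{n'}\sum_j\omega_jb_j\lesssim\alpha+\frac{\bar\rho}J .
$$

Substitute these bounds and (9) into (11), and sum by parts. For a constant $c_1$ depending only on $q$,

$$
R_J\le c_1\Big(\alpha+\frac{\bar\rho}J\Big)+\frac2{n'}\sum_{j=1}^{J-1}(\omega_{j+1}-\omega_j)R_j.\tag{12}
$$

**Step 4: induction.** The increments $\omega_{j+1}-\omega_j$ are nonnegative and sum to at most $M$. For $J\ge2$, the bound $\omega_j\le M(j/J)^2$ gives

$$
\sum_{j=1}^{J-1}\frac{\omega_{j+1}-\omega_j}j\le\frac{\omega_J}{J-1}+\sum_{j=2}^{J-1}\frac{\omega_j}{j(j-1)}\le\frac{4M}J .
$$

Suppose that $R_j\le2c_1(\alpha+\bar\rho/j)$ for all $1\le j<J$. Then the last term of (12) is at most $(16M/n')\,c_1(\alpha+\bar\rho/J)$. Since $16M\le n'$, the same bound holds for $J$. This proves (6). ∎

### A.1 Proof of Lemma A.1

We follow the argument of Halko et al. (2011, Section 9). For $4j\le N$, write $[B_1\cdots B_{4j}]=D^{1/2}\Omega$, where $\Omega$ is standard Gaussian. Split the rows of $\Omega$ into blocks $\Omega_0,\Omega_1,\dots$ of size $j$, the last possibly smaller. Split the columns of $D^{1/2}$ into matching blocks $D_0,D_1,\dots$. These have orthogonal ranges, and $\|D_b\|^2\le(bj)^{-q}$ for $b\ge1$.

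From $P_{4j}^\perp D^{1/2}\Omega=0$ we obtain $P_{4j}^\perp D_0=-P_{4j}^\perp\sum_{b\ge1}D_b\Omega_b\Omega_0^\dagger$. Hence

$$
j^q\mu_{4j}\le1+j^q\|P_{4j}^\perp D_0\|^2\le1+\|\Omega_0^\dagger\|^2\sum_{b\ge1}b^{-q}\|\Omega_b\|^2 .
$$

By independence, (3), and Minkowski's inequality, the right side has $L^j$ norm at most a constant $c$. Since $(x-2c)_+\le x^j/(2c)^{j-1}$ for $x\ge0$,

$$
\mathbb E(j^q\mu_{4j}-2c)_+\le2c\,2^{-j}.
$$

This proves the last claim. Summing over $j$ gives $\mathbb E\max_jj^q\mu_{4j}\le4c$. As $\mu_r$ is nonincreasing and at most one, $\mathbb E\,\Xi\lesssim1$. Finally,

$$
\operatorname{tr}(P_r^\perp D)=\sum_{i>r}u_i^\top Du_i\le\sum_{i>r}\mu_{i-1}\le\Xi\sum_{i>r}i^{-q}.\qquad∎
$$

### A.2 Proof of Lemma A.2

Given $B$, the vectors $x_l=(u_l^\top X_s)_{s\in T}$ are independent standard Gaussians. Regressing on the first $r$ contrasts is equivalent to regressing on $x=[x_1\cdots x_r]$. For $l\le r$, the response $x_l$ is reproduced exactly. For $l>r$, its coefficients are $(x^\top x)^{-1}x^\top x_l$. They have mean zero and covariance $\mathbb E[(x^\top x)^{-1}]=I/(|T|-r-1)$, the inverse-Wishart mean.

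Now reverse the sign of $u_p^\top X_s$ in every round. This preserves the joint distribution. In every $F_r^T$, it negates entry $(i,l)$ if $p\in\{i,l\}$ and preserves it otherwise. For two different positions above the diagonal, some $p$ belongs to exactly one of them. The product of the two entries therefore has mean zero. ∎

### A.3 Proof of Lemma A.3

The visitors of a level-$r$ block $T$ have mean loading $c_T\sim\mathcal N(0,D/K_r)$. Let $Q_r=P_r-P_{r/2}$. By (1) and Lemma A.2,

$$
f=P_M^\perp\bar C+\sum_r\frac{4r}n\sum_TQ_rc_T+\sum_r\eta_r,
\qquad
\eta_r=\frac{4r}n\sum_T(F_r^T-F_{r/2}^T)(c_T-\bar C).
$$

Given $B$, the first two terms are independent and centered. The third is centered even given all loadings. So their conditional covariances add.

The first term has covariance $P_M^\perp DP_M^\perp/K_0$. The second has covariance

$$
\sum_r\frac{4r}{nK_r}Q_rDQ_r\preceq\sum_r\frac{4r\mu_{r/2}}{n\kappa_r}Q_r\preceq C\,\Xi\sum_{i\le M}\rho_iu_iu_i^\top .
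$$

By Lemma A.2, the covariance of the third term is diagonal in the basis $(u_i)$, so we bound its coordinates. We have $u_i^\top\eta_r=0$ for $i>r$. Each entry of $F_r^T-F_{r/2}^T$ has variance at most $2/r$, and its first $r/2$ columns vanish. Given the loadings, blocks within a level are independent. Since $K_0\gtrsim\kappa_r$,

$$
\mathbb E[(u_i^\top\eta_r)^2\mid B]\le\frac{4r}n\cdot\frac2r\Big(\frac1{K_r}+\frac1{K_0}\Big)\operatorname{tr}(P_{r/2}^\perp D)\lesssim\Xi\rho_r .
$$

The definition of $\rho_i$ gives $\rho_r\le(i/r)^{q/2}\rho_i$ for $r\ge i$. Hence $\sum_{\text{levels }r\ge i}\sqrt{\rho_r}\lesssim\sqrt{\rho_i}$. By Minkowski's inequality, $u_i^\top\sum_r\eta_r$ has conditional variance $\lesssim\Xi\rho_i$. ∎

## B Proof of Theorem 3.2

Averaging handles $m<400$. Otherwise, use the parameters and notation of Appendix A. Let $J$ be the largest power of two with $2Jn\le t$, so that $J\ge t/(4n)$. Assign a new cohort to each node of a complete binary tree with $J$ leaves. Process children before parents, using $n$ new rounds for each node.

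Calibrate each leaf by (1). By Lemmas A.1 and A.3, its error vector is centered, with expected squared norm $\lesssim\varepsilon+\bar\rho$.

At an internal node, recall its two children, whose group estimates are $\hat Z'$ and $\hat Z''$. On the node's rounds $T$, fit $\beta=\mathrm{LS}_M^T\big((\hat Z'+\hat Z'')/2-\bar Y\big)$. Let $\bar e=(e'+e'')/2$ be the mean of the children's error vectors. The node's error vector is

$$
e=P_M\bar e+P_M^\perp\bar C+F_M^T(\bar e-\bar C).
$$

By induction, $e'$ and $e''$ are iid and centered, and they are independent of $(B,\bar C)$. So $e$ is centered. By Lemmas A.1 and A.2,

$$
\mathbb E\|e\|^2=\mathbb E\|P_M\bar e\|^2+\frac M{n'}\mathbb E\|P_M^\perp\bar e\|^2+\Big(1+\frac M{n'}\Big)\mathbb E\|P_M^\perp\bar C\|^2\le\tfrac12\mathbb E\|e'\|^2+C\varepsilon .
$$

The root therefore has error $\lesssim\varepsilon+\bar\rho/J\lesssim\mathcal E_{\rm worker}+\mathcal E_{\rm pop}(t)$. Training ends by round $(2J-1)n<t$, and the root supplies $\hat Z_t$. No round uses more than $K$ crowdworkers, and nobody is engaged more than $2n\le L$ times. ∎

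## C Proof of Theorem 4.1

Fix a target round $t$, and consider the crowdworkers engaged by then. Let $\ell_k$ be the number of engagements of crowdworker $k$ through round $t$, and let $s_k$ be the last of them. Write $x_{s,i}=X_{s,3i}$ for $i\le K$. Sums over $(s,k)$ range over engagements through round $t$. The next two lemmas are proved in Sections C.1 and C.2.

**Lemma C.1 (undetectable perturbations).** *Let $z_s$ and $c_{k,i}$ be polynomials in $x$, and put $d_{s,k}=z_s-\sum_{i\le K}c_{k,i}x_{s,i}$. Every policy satisfies*

$$
\mathrm{MSE}_t\ge2\,\mathbb Ez_t-C\,\mathbb E\Big[\sum_{s\le t}z_s^2+\sum_{k,i}i^qc_{k,i}^2+\sum_{(s,k)}\min\{\ell_k,K\}^{q-1}d_{s,k}^2\Big].
$$

*If $z_s=0$ for all $s<t$, this also holds for policies that observe $Z_1,\dots,Z_{t-1}$.*

**Lemma C.2 (slowly varying shifts).** *Let $h_1,\dots,h_K\in[L,\infty]$. Suppose that the schedule has tenure $L$ or that every $h_i$ is infinite. Then every policy satisfies $\mathrm{MSE}_t\gtrsim\sum_{i\le K}1/V_i(t)$, where*

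$$
V_i(t)=\min\{h_i,t\}+Ki^q+\frac{KL^2m^{q-1}}{h_i}+\sum_{k:\,s_k>t-h_i}\min\{\ell_k,i\}^q .
$$

We also use the elementary bound

$$
\sum_{i\ge1}i^{-q}\min\{\ell,i\}^q\lesssim\ell.\tag{13}
$$

It limits the information supplied by one crowdworker in proportion to the budget that the crowdworker consumes.

*Proof of Theorem 4.1.*

**(a)** In Lemma C.1, take $c=0$, $z_s=0$ for $s<t$, and $z_t=z$ constant. The bracket is at most $2Km^{q-1}z^2$. Optimizing over $z$ gives the claim.

**(b)** Take every $h_i=\infty$. We have $\sum_k\ell_k\le Kt$ and $m\le t$, so (13) gives $\sum_{i\le m}i^{-q}V_i(t)\lesssim Kt$. By the Cauchy–Schwarz inequality,

$$
\sum_{i\le m}\frac1{V_i(t)}\ge\frac{S_2^2}{\sum_{i\le m}i^{-q}V_i(t)}\gtrsim\frac{S_2^2}{Kt}.
$$

**(c)** Let $\bar\ell_k$ count engagements through round $2t$, so that $\sum_k\bar\ell_k\le2Kt$. For $i\le m$, define

$$
I_i=1+\frac{Ki^q}L+\frac1t\sum_k\min\{\bar\ell_k,i\}^q .
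$$

By (13), $\sum_{i\le m}i^{-q}I_i\lesssim K$. Since $\min\{\ell,i\}^q\le\ell\,i^{q-1}$, we also have $I_i\le4Km^{q-1}$. We may therefore choose $h_i=2L\sqrt{Km^{q-1}/I_i}\ge L$ for $i\le m$. Take $h_i=\infty$ otherwise.

Apply Lemma C.2 to each target round $s\in\{t+1,\dots,2t\}$. Because tenure is $L$, a given crowdworker appears in the last sum of $V_i(s)$ for at most $h_i+L\le2h_i$ values of $s$. Thus, for $i\le m$,

$$
\frac1t\sum_{s=t+1}^{2t}V_i(s)\le2h_iI_i+\frac{KL^2m^{q-1}}{h_i}\le5L\sqrt{Km^{q-1}I_i}.
$$

Jensen's inequality gives

$$
\frac1t\sum_{s=t+1}^{2t}\mathrm{MSE}_s\gtrsim\frac{m^{(1-q)/2}}{L\sqrt K}\sum_{i\le m}I_i^{-1/2}.
$$

By Hölder's inequality, $S_3\le\big(\sum_{i\le m}i^{-q}I_i\big)^{1/3}\big(\sum_{i\le m}I_i^{-1/2}\big)^{2/3}$. Hence $\sum_{i\le m}I_i^{-1/2}\gtrsim S_3^{3/2}/\sqrt K$, which proves (c). ∎

### C.1 Proof of Lemma C.1

Divide the factor indices into classes $0$, $1$, and $2$ by their residue modulo three. Reveal to the center the factors $X_{s,i}$ in classes $0$ and $1$, and the loadings $C_{k,i}$ in class $2$. This cannot increase the optimal error.

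Standardize the remaining unknowns and collect them in a vector $\xi\sim\mathcal N(0,I)$ whose first coordinate is $Z_t$. Given the revealed variables, the data equal $A\xi$ for a known matrix $A$. The conditional variance of $Z_t$ is $\|\pi\|^2$, where $\pi$ is the projection of the first coordinate vector onto $\ker A$. For any $v\in\ker A$, expanding $\|\pi-v\|^2\ge0$ gives

$$
\|\pi\|^2\ge2v_1-\|v\|^2.\tag{14}
$$

We construct such a $v$, and call contributions to $\|v\|^2$ *costs*. Add $z_s$ to $Z_s$ and subtract $c_{k,i}$ from $C_{k,3i}$. This costs $\sum_sz_s^2+\sum_{k,i}(3i)^qc_{k,i}^2$ and changes $Y_{s,k}$ by $d_{s,k}$. We cancel these changes in two ways.

First, suppose $\ell_k\le K$. The values of the first $4\ell_k$ class-1 factors in the rounds of crowdworker $k$ form an $\ell_k\times4\ell_k$ standard Gaussian matrix $G_k$. Subtract $G_k^\dagger d_{\cdot,k}$ from the corresponding loadings of that crowdworker. This cancels their changes and affects nobody else. It costs at most

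$$
(12\ell_k)^q\,\|G_k^\dagger\|^2\sum_sd_{s,k}^2 .
$$

Second, consider a round $s$. The standardized loadings of its crowdworkers on the first $4K$ class-2 factors form a standard Gaussian matrix $G_s'$ with at most $K$ rows. This matrix has full row rank. We can therefore perturb those factors in round $s$ so that $Y_{s,k}$ changes by $-d_{s,k}$ if $\ell_k>K$ and by zero otherwise. This costs at most

$$
(12K)^q\,\|(G_s')^\dagger\|^2\sum_{k:\,\ell_k>K}d_{s,k}^2 .
$$

Adding rows to reach $K$ can only increase $\|(G'_s)^\dagger\|$, so (3) applies. All factor indices used are at most $12K\le N$.

The combined perturbation lies in $\ker A$ and has $v_1=z_t$. The matrices $G_k$ and $G_s'$ are independent of $x$, and hence of $d$. Taking expectations in (14) and applying (3) proves the bound. If $z_s=0$ for $s<t$, the perturbation also preserves past outcomes, so they may be included in the data. ∎

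### C.2 Proof of Lemma C.2

Let $\phi_i(s)=(1-(t-s)/h_i)_+$, which equals one if $h_i=\infty$. Let $\psi_{k,i}=\phi_i(s_k)$ if $\ell_k\ge i$ or $s_k=t$, and let $\psi_{k,i}=0$ otherwise. For numbers $p_i\ge0$, apply Lemma C.1 with

$$
z_s=\sum_{i\le K}p_i\phi_i(s)\,x_{t,i}x_{s,i},\qquad c_{k,i}=p_i\psi_{k,i}\,x_{t,i}.
$$

In round $t$, we have $d_{t,k}=0$ and $\mathbb Ez_t=\sum_ip_i$. Moreover, $\mathbb Ez_t^2\le3(\sum_ip_i)^2\lesssim\sum_ii^qp_i^2$. For each $s<t$, the products $x_{t,i}x_{s,i}$ are orthonormal in $L^2$. So the expected bracket in Lemma C.1 is at most a constant times

$$
\sum_ip_i^2\Big[i^q+\sum_{s<t}\phi_i(s)^2+i^q\sum_k\psi_{k,i}^2+\sum_{(s,k)}\min\{\ell_k,K\}^{q-1}\big(\phi_i(s)-\psi_{k,i}\big)^2\Big].
$$

We bound the coefficient of $p_i^2$. First, $\sum_{s<t}\phi_i(s)^2\le\min\{h_i,t\}$. Crowdworkers with $s_k\le t-h_i$ contribute nothing. The others contribute as follows.

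- A crowdworker with $\ell_k<i$ and $s_k<t$ has $\psi_{k,i}=0$ and contributes at most $\ell_k^q$.
- Every other crowdworker contributes at most $i^q$ to the third term. At most $K$ of these have $\ell_k<i$.
- For the crowdworkers in the second group, the last term vanishes if $h_i=\infty$. Otherwise, tenure $L$ gives $|\phi_i(s)-\psi_{k,i}|\le L/h_i$, and they have at most $K(h_i+L)\le2Kh_i$ engagements in total. They contribute at most $2KL^2m^{q-1}/h_i$ to the last term.

The coefficient is thus $\lesssim V_i(t)$, and so $\mathrm{MSE}_t\ge\sum_i\big(2p_i-CV_i(t)p_i^2\big)$. Taking $p_i=1/(CV_i(t))$ completes the proof. ∎

## D Proof of Theorem 4.2

**(a)** Treat the $K$ crowdworkers as one cohort with $K-1$ contrasts. A policy that knows their loadings can choose the error vector $P_{K-1}^\perp\bar C$. By Lemma A.1, its error is $\mathbb E\operatorname{tr}(P_{K-1}^\perp D)/K\lesssim K^{-q}$.

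Conversely, the clairvoyant error is $\mathbb E[(1+\mathbf 1^\top\Sigma_*^{-1}\mathbf 1)^{-1}]$, where $\Sigma_*=(C_k^\top C_l)_{k,l\le K}$. We have $\Sigma_*\succeq(4K)^{-q}GG^\top$ for a $K\times4K$ standard Gaussian matrix $G$. By (3), $\mathbb E[\mathbf 1^\top\Sigma_*^{-1}\mathbf 1]\lesssim K^q$. Jensen's inequality gives the lower bound.

**(b)** Apply Lemma C.2 with every $h_i=\infty$. For a fixed panel, $V_i(t)\le t+2Ki^q$. If $t\le K$, the term $i=1$ suffices. If $K<t\le K^{q+1}$, then $V_i(t)\le3t$ for all $i\le(t/K)^{1/q}$, and these terms give the claim. For larger $t$, the claim follows from (a), since no policy beats the clairvoyant one.

**(c)** Now $V_i(t)\le t+2Ki^q+Kt$. If $t\le K^q$, then $V_i(t)\le4Kt$ for all $i\le t^{1/q}$, and these terms give the claim. For larger $t$, it again follows from (a). ∎
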